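\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}

\title{Optimality of Non-Restarting CUSUM Charts\\ for Unknown Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We prove exact optimality of a procedure for tracking a parameter,
  such as a mean or a quantile, through multiple changes between
  unknown distributions. The procedure runs a non-restarting
  cumulative sum (CUSUM) chart with an upper boundary for every
  reference value, and reports the value at which the charts stop
  signalling. For the mean this is the fused lasso, evaluated at the
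  latest observation. Among procedures that are at least as accurate
  in the long run, it minimises the worst-case cost of a change,
  simultaneously over post-change distributions and error
  tolerances. The model may be nonparametric. For a normal mean, and
  for the median of an unknown continuous distribution, we also find
  the minimax total number of errors under rare, possibly
  data-dependent, changes, up to $o(1)$ errors per change. The same
  procedure attains it, and this determines the upper boundary.
\end{abstract}

\section{Introduction}
The cumulative sum (CUSUM) chart of \cite{page} compares a stream of
observations with a reference value. For example, let $X_t$
($t\in\mb{N}$) be independent with distribution $N(\theta_t,1)$. A
chart with reference value $c$ accumulates the scores
$\psi(X_t,c)=X_t-c$. For processes that cannot be reset after a
signal, \cite{gandylau} let the chart run on between $0$ and an upper
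boundary $h>0$, so that
\begin{equation}\label{eq:chart}
  R_t(c)=\min\bigl[\max\{R_{t-1}(c)+\psi(X_t,c),0\},h\bigr].
\end{equation}
The chart signals whilst it is above a threshold $k\in(0,h)$.
\cite{laugandy} proved an optimality property of such charts when the
observations switch repeatedly between two known distributions.

We are interested in the case where the distributions are unknown and
every change may lead to a new one. The performance of a hospital, for
instance, has more than two possible values, and one wishes to know
its current value. We therefore run \eqref{eq:chart} for all reference
values at once.
\begin{define}\label{def:Z}
  Let $0<k<h$ and let $R_0:\mb{R}\to[0,h]$ be non-increasing and
  right-continuous. The CUSUM tracking process is
  \begin{equation*}
    Z_t^*=\sup\{c\in\mb{R}:R_t(c)>k\},\qquad t\in\mb{N}.
  \end{equation*}
\end{define}

We prove two results about $Z^*$, for this and for other scores
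$\psi$. The first is exact. Consider any procedure whose long-run
error probabilities are no larger than those of $Z^*$. Then its
worst-case expected number of additional errors after a change is at
least that of $Z^*$. Under a regularity condition, this holds for each
post-change distribution and each size and direction of error, with
the same process $Z^*$ throughout. The second result concerns the
total number of times that a procedure is off by more than a given
tolerance, when there are $m$ changes among $T$ observations. For a
normal mean and for a nonparametric median, we show that $Z^*$ is
minimax up to $o(1)$ errors per change as changes become rare.

Exact optimality of the CUSUM chart for one change between two known
distributions, in the sense of \cite{lorden}, is due to
\cite{moustakides}; see also \cite{ritov}. It extends to two classes
of distributions that have a least favourable pair \citep{uvm}, as a
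statement about the worst members of the classes. For unknown pre- and
post-change parameters, the results of \cite{mei} and \cite{laixing}
are asymptotic. Repeated changes between two known states are studied
by \cite{muravlev} in a Bayesian model and by \cite{marano}, who leave
the case of more states open. For tracking an unknown mean under
squared error, \cite{baby} and \cite{gafni} obtain minimax rates up to
constant or logarithmic factors. We know of no earlier exact
optimality result for multiple changes between unknown distributions.

Several of our tools are borrowed. \cite{huber} obtained exact
fixed-sample confidence limits by joining optimal tests of pairs of
hypotheses, and we follow him in treating errors in the two directions
separately. That one sequential test serves many conjugate pairs of
hypotheses goes back to \cite{girshick}. The duality between
reflecting and absorbing boundaries is classical \citep{siegmund76}.
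Least favourable changes that depend on the data were used by
\cite{ritov}.

As an illustration, take $\psi(x,c)=x-c$ and $R_0\equiv k=h/2$. Then
$Z_t^*$ is the last coordinate of the minimiser of
\begin{equation}\label{eq:fused}
  \frac12\sum_{s=1}^t(X_s-u_s)^2+k\sum_{s=2}^t|u_s-u_{s-1}|.
\end{equation}
Indeed, let $g_t(u)$ be the minimum of \eqref{eq:fused} subject to
$u_t=u$. Then $g_t(u)=(X_t-u)^2/2+\min_y\{g_{t-1}(y)+k|u-y|\}$, and
the minimisation truncates the derivative of $g_{t-1}$ to $[-k,k]$.
By induction $k-g_t'(c)=R_{t-1}(c)+X_t-c$, so $g_t'(c)<0$ exactly when
$R_t(c)>k$. This recursion is the algorithm of \cite{johnson}, and
\eqref{eq:fused} defines total variation denoising, or the fused lasso
\citep{mammen,tibshirani}. That estimator is known to attain optimal
rates, and pointwise formulae are given by \cite{chatterjee} and, for
quantiles, \cite{ghoshal}. Our first result shows that its online
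version solves a decision problem exactly.

Section \ref{sec:optimality} introduces the general model and the
criterion, and states the exact result. Section \ref{sec:boundary}
gives the minimax result and the resulting choice of $h$. Section
\ref{sec:discussion} describes what remains open. The proofs are in
the appendices.

\section{Optimality}\label{sec:optimality}
In this section we formulate the tracking problem and give its
solution. The optimal values are expressed through Wald's sequential
test, which we recall after fixing notation.

\subsection{Notation}\label{sec:notation}
The observations take values in a measurable space $\mc{X}$ and
generate the filtration $(\mc{F}_t)$. The score $\psi(x,c)$ is real,
measurable in $x$, and non-increasing and right-continuous in
$c\in\mb{R}$. The model is a class $\mc{C}$ of distributions on
$\mc{X}$ under which every $\psi(X_1,c)$ is integrable. We write $P_F$
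and $E_F$ when the observations are independent with distribution
$F$. The parameter of interest is
\begin{equation*}
  \theta(F)=\sup\{c:E_F\psi(X_1,c)>0\}.
\end{equation*}
The scores $x-c$ and $p-1\{x\le c\}$ give the mean and the
$p$-quantile. Both $E_F\psi(X_1,c)$ and $R_t(c)$ are non-increasing
and right-continuous in $c$. Hence
\begin{equation}\label{eq:level}
  \theta(F)>c\iff E_F\psi(X_1,c)>0,\qquad\quad Z_t^*>c\iff R_t(c)>k.
\end{equation}

\begin{define}
  A tracking process is a sequence $Z=(Z_t)$ of $\mc{F}_t$-measurable
  variables with values in $[-\infty,\infty]$. For $F\in\mc{C}$ and
  $c\in\mb{R}$, let $e_t=e_t^{F,c}(Z)$ be $1$ if exactly one of $Z_t$
  and $\theta(F)$ exceeds $c$, and $0$ otherwise.
\end{define}
With $c=\theta(F)+\delta$, the variable $e_t$ records an overestimate
by more than $\delta$. With $c=\theta(F)-\delta$ it records an
underestimate by $\delta$ or more.

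\begin{define}
  A pair $(F,c)\in\mc{C}\times\mb{R}$ is regular if
  $P_F\{\psi(X_1,c)\ne0\}>0$ and, for some $\eta\ne0$,
  \begin{equation*}
    F^c(dx)=e^{\eta\psi(x,c)}F(dx)
  \end{equation*}
  is a probability distribution in $\mc{C}$. We call $(F^c,c)$ the
  conjugate pair.
\end{define}
Strict convexity shows that $\eta$ is unique. The conjugate pair is
regular, and its conjugate is $(F,c)$. By Jensen's inequality,
$\eta\psi(X_1,c)$ has negative mean under $F$ and positive mean under
$F^c$. Thus exactly one of $\theta(F)$ and $\theta(F^c)$ exceeds $c$.
The following are examples.
\begin{itemize}
\item For the mean of a normal distribution, with known or unknown
  variance, every pair with $c\ne\theta(F)$ is regular. The conjugate
  of $N(\theta,\sigma^2)$ is $N(2c-\theta,\sigma^2)$.
\item For the mean, let $\mc{C}$ consist of all distributions with an
  everywhere finite moment generating function. Then $(F,c)$ is
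  regular whenever $c\ne\theta(F)$ and $F$ has mass on both sides of
  $c$.
\item For the $p$-quantile, let $\mc{C}$ consist of all distributions
  on $\mb{R}$. Then $(F,c)$ is regular whenever $F(c)\notin\{0,p,1\}$.
\end{itemize}

\subsection{\cite{ww} Optimality Result}\label{sec:wald}
For a regular pair $(F,c)$ let
\begin{equation*}
  S_n=\sum_{i=1}^n\psi(X_i,c),\qquad
  N=\inf\{n\ge1:S_n\notin(k-h,k]\}.
\end{equation*}
The walk is non-degenerate, so $E_FN<\infty$. Stopping at $N$, and
deciding that $\theta>c$ when $S_N>k$, is a sequential probability
ratio test between $F$ and $F^c$. Put
\begin{equation}\label{eq:alphaD}
  \alpha(F,c)=
  \begin{cases}
    P_F(S_N\le k-h),&\theta(F)>c\\
    P_F(S_N>k),&\theta(F)\le c
  \end{cases}
  \qquad\text{and}\qquad D(F,c)=E_FN-1.
\end{equation}
\cite{ww} showed that this test minimises both expected sample sizes
among tests whose error probabilities are at most $\alpha(F,c)$ and
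$\alpha(F^c,c)$. Our result has the same form, with a continuum of
objectives in place of two. Its proof does not use their theorem.

\subsection{Main Result}\label{sec:main}
For $x\in\mc{X}^n$, let $E_F(\,\cdot\mid x)$ denote expectation when
the first $n$ observations are fixed at $x$ and the later ones are
independent with distribution $F$.
\begin{define}
  For a tracking process $Z$ and a regular pair $(F,c)$ let
  \begin{align*}
    \mbf{B}^{F,c}(Z)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE_F(e_t),\\
    \mbf{C}^{F,c}(Z)&=\sup_{n\ge0}\ \sup_{x\in\mc{X}^n}\ \sup_\tau\
    E_F\Bigl[\sum_{t=n+1}^\tau\{e_t-\alpha(F,c)\}\Bigm|x\Bigr],
  \end{align*}
  where $\tau$ ranges over bounded stopping times with $\tau\ge n$.
\end{define}
The quantity $\mbf{B}^{F,c}(Z)$ is the long-run error rate when there
are no changes. To interpret $\mbf{C}^{F,c}(Z)$, suppose that the
distribution changes to $F$ after time $n$, and changes again after
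time $\tau$. Then $\mbf{C}^{F,c}(Z)$ is the largest expected number of
errors in this period, beyond the tolerated rate. As in \cite{lorden},
we take the worst past. Nothing is assumed about the number, sizes or
spacing of earlier changes.

A second measure of the cost of a change involves neither stopping
times nor $\alpha$. It is the largest expected number of errors that
one past can cause relative to another,
\begin{equation*}
  \widetilde{\mbf{C}}^{F,c}(Z)=\sup_{0\le n<T}\ \sup_{x,x'\in\mc{X}^n}
  \Bigl\{E_F\Bigl(\sum_{t=n+1}^Te_t\Bigm|x\Bigr)
  -E_F\Bigl(\sum_{t=n+1}^Te_t\Bigm|x'\Bigr)\Bigr\}.
\end{equation*}

Let $\mc{R}$ be any set of regular pairs that is closed under
conjugation, for example the set of all regular pairs. Consider the
optimization problem
\begin{equation}\label{eq:opt}
  \begin{cases}
    \mbf{C}^{F,c}(Z)\rightarrow\min&\text{for every }(F,c)\in\mc{R}\\
    \mbf{B}^{F,c}(Z)\le\alpha(F,c)&\text{for every }(F,c)\in\mc{R}
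  \end{cases}
\end{equation}
over all tracking processes. A solution has to attain all the minima
at once.

\begin{thm}\label{thm:exact}
  Let $Z^*$ be as in Definition \ref{def:Z}.
  \begin{enumerate}
  \item[(i)] The process $Z^*$ solves \eqref{eq:opt}. For every
    regular pair, $\mbf{B}^{F,c}(Z^*)=\alpha(F,c)$ and
    $\mbf{C}^{F,c}(Z^*)=D(F,c)$.
  \item[(ii)] Let $Z$ be any solution of \eqref{eq:opt}. If
    $(F,c)\in\mc{R}$ and $\psi(X_1,c)$ has no atoms under $F$, then
    \begin{equation*}
      \lim_{T\to\infty}\frac1T\sum_{t=1}^T
      P_F\bigl(1\{Z_t>c\}\ne1\{Z_t^*>c\}\bigr)=0.
    \end{equation*}
  \item[(iii)] Both statements remain true with $\widetilde{\mbf{C}}$
    in place of $\mbf{C}$.
  \end{enumerate}
\end{thm}
\noindent Theorem \ref{thm:exact} is proved in Appendix 1.

The process $Z^*$ depends on neither $\mc{C}$ nor $\mc{R}$. We may
take $\mc{R}$ to consist of just one pair and its conjugate. Thus a
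procedure designed for two known distributions does no better on them
than $Z^*$, which knows neither. In this sense there is no price for
not knowing the distributions. In particular, the online fused lasso
with a given penalty is optimal, for its own error probabilities, at
every normal mean, every variance and every tolerance $\delta>0$.

In the normal model, with all regular pairs, it is also essentially
the only solution. Applying (ii) to a fine finite grid of values of
$c$ shows that every solution satisfies
$T^{-1}\sum_{t\le T}P_F(|Z_t-Z_t^*|>\delta)\to0$ for all $\delta>0$.

\section{Upper Boundary}\label{sec:boundary}
Theorem \ref{thm:exact} holds for every $h$. Raising $h$ improves
long-run accuracy but makes each change more costly. In this section
we count all errors together, in both directions, and find the best
balance.

\subsection{Total Number of Misses}\label{sec:total}
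We consider two models. In each, a distribution $F$ has a tolerance
interval $(c_-(F),c_+(F)]$.
\begin{enumerate}
\item[(N)] \emph{Normal mean.} Here
  $\mc{C}=\{N(\theta,1):\theta\in\mb{R}\}$, $\psi(x,c)=x-c$ and
  $c_\pm(F)=\theta\pm\delta$, where $\delta>0$. Put $\gamma=2\delta$
  and $I=2\delta^2$.
\item[(M)] \emph{Median.} Here $\mc{C}$ consists of all continuous,
  strictly increasing distribution functions on $\mb{R}$,
  $\psi(x,c)=1\{x>c\}-1\{x\le c\}$ and $c_\pm(F)=F^{-1}(1/2\pm\delta)$,
  where $0<\delta<1/2$. Put $\gamma=\log\{(1+2\delta)/(1-2\delta)\}$
  and $I=2\delta\gamma$.
\end{enumerate}
We take $k=h/2$. In (N) every $h>0$ is called admissible. In (M) we
call $h$ admissible if $h/2$ is not an integer, which excludes ties.
For admissible $h$, the quantities \eqref{eq:alphaD} at $c=c_\pm(F)$
depend neither on $F$ nor on the sign. We denote them by $\alpha_h$
and $D_h$.

\begin{define}
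  A change mechanism chooses $F_t\in\mc{C}$ before time $t$, possibly
  at random and using everything that has happened so far. Given these
  events, $X_t$ has distribution $F_t$. A change is a time $t<T$ with
  $F_{t+1}\ne F_t$. A miss is a time $t\le T$ with
  $Z_t\notin(c_-(F_t),c_+(F_t)]$. For $m\in\mb{N}$ let
  \begin{equation*}
    \mbf{M}(T,m)=\inf_Z\sup E(\text{number of misses}),
  \end{equation*}
  where the supremum is over mechanisms with at most $m$ changes in
  expectation. Define $\mbf{M}_0(T,m)$ in the same way, using only
  deterministic sequences $(F_t)$ with at most $m$ changes.
\end{define}

\begin{thm}\label{thm:minimax}
  Consider (N) or (M). Let
  $\Gamma=\inf_h\{2\alpha_hT+(m+1)D_h\}$, the infimum being over
  admissible $h$, and put $\varepsilon=m/T$ and
  $L=\log(1/\varepsilon)$.
  \begin{enumerate}
  \item[(i)] For every admissible $h$, and every mechanism with at
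    most $m$ changes in expectation, the expected number of misses of
    $Z^*$ is at most $2\alpha_hT+(m+1)D_h$. Hence
    $\mbf{M}_0(T,m)\le\mbf{M}(T,m)\le\Gamma$.
  \item[(ii)] There are constants $\varepsilon_0>0$ and $K$, depending
    only on the model and $\delta$, such that for
    $\varepsilon\le\varepsilon_0$
    \begin{align}
      \mbf{M}(T,m)&\ge\Gamma-K(m\varepsilon L^3+L),\label{eq:adaptive}\\
      \mbf{M}_0(T,m)&\ge\Gamma-K(m+L).\label{eq:fixed}
    \end{align}
  \end{enumerate}
\end{thm}
\noindent Theorem \ref{thm:minimax} is proved in Appendix 2.

The number of misses per change, $\Gamma/m$, is of order $L$. If
$\varepsilon\to0$ and $m/L\to\infty$, then \eqref{eq:adaptive} shows
that $Z^*$ is minimax up to $o(1)$ misses per change. By
\eqref{eq:fixed}, knowing that the changes do not depend on the data
saves at most a bounded number of misses per change.

Theorem \ref{thm:minimax} does not follow from Theorem
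\ref{thm:exact}, because a competitor may now trade errors in one
direction against errors in the other. A mechanism using only two
distributions cannot force errors in both directions under the same
distribution. We construct a mechanism on infinitely many
distributions for which $Z^*$ is exactly the Bayes procedure, and show
that it is nearly least favourable.

\subsection{Practical Implications}\label{sec:practical}
In (N), let $O$ have the limiting distribution of the overshoot of a
random walk with $N(I,2I)$ increments over a high level. Put
$\zeta=E(e^{-O})$ and $\kappa=E(O)$. As $h\to\infty$, renewal theory
gives $\alpha_h\sim\zeta e^{-\delta h}$ and
$D_h=(\delta h+\kappa)/I-1+o(1)$ \citep[Chapter VIII]{siegmund85}.
Minimising over $h$ in Theorem \ref{thm:minimax}, we obtain
\begin{equation*}
  \frac{\mbf{M}(T,m)}{m}
  =\frac{\log(4\zeta\delta^2T/m)+1+\kappa}{2\delta^2}-1+o(1)
\end{equation*}
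as $\varepsilon\to0$ and $m/L\to\infty$. This value is attained by
$Z^*$ with
\begin{equation*}
  h=\delta^{-1}\log(4\zeta\delta^2T/m).
\end{equation*}

In (M), the gambler's ruin formulae with $n=\lceil h/2\rceil$ give
\begin{equation*}
  \Gamma=\min_{n\in\mb{N}}\left[\frac{2T}{1+e^{\gamma n}}
    +(m+1)\left\{\frac{n}{2\delta}\tanh\frac{\gamma n}{2}-1\right\}\right].
\end{equation*}
For example, suppose that the estimate should lie between the current
quartiles, so that $\delta=1/4$ and $e^\gamma=3$. With one change per
$1000$ observations and $m$ large, the best choice is $n=6$, say
$h=11$. This guarantees an average of at most $13.71$ misses per
change, whatever the distributions are.

Theorem \ref{thm:exact} also allows a comparison with familiar charts.
In (N), require a long-run error rate of at most $\alpha$ on each side
of the tolerance interval, and let $\alpha\to0$. The optimal cost of a
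change is then asymptotic to $\log(1/\alpha)/(2\delta^2)$. A moving
average needs a window of length at least
$\{2+o(1)\}\log(1/\alpha)/\delta^2$, and an extreme past spoils it for
the whole window. Its cost is therefore asymptotically at least four
times the optimum. For an exponentially weighted moving average the
worst-case cost is infinite.

\section{Discussion}\label{sec:discussion}
We have shown that a continuum of non-restarting CUSUM charts solves
\eqref{eq:opt} and is nearly minimax for the total number of misses.
The absence of restarts matters here. Charts with different reference
values stay ordered, so their signals define a single estimate.
Resetting each chart when it signals would destroy this order.

The coupling of the two extreme charts, observed by \cite{laugandy},
explains the optimal value. By Lemma \ref{lem:dual} below, $D(F,c)$ is
the expected number of times at which the charts started at $0$ and at
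$h$ give different signals. Theorem \ref{thm:exact}(iii) says that no
equally accurate procedure can depend less on its past.

Some questions remain. Theorem \ref{thm:minimax} is not exact, and its
choice of $h$ uses the rate of change $m/T$. For deterministic changes
we have not identified the constant term per change. Finally, our
construction uses the order of the real line. For a vector parameter
it can be applied to each projection, but the resulting estimates need
not be the projections of one point.

\appendix
\section*{Appendix 1}
\section*{Proof of Theorem \ref{thm:exact}}
We first compute the performance of $Z^*$. We then compare an
arbitrary process with a stationary chart under the conjugate
distribution. Fix a regular pair $(F,c)$. Write $\xi_t=\psi(X_t,c)$,
$\alpha=\alpha(F,c)$ and $D=D(F,c)$, and let $R_t^x$ be the chart
\eqref{eq:chart} at level $c$ started from $x\in[0,h]$.

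\begin{lem}\label{lem:dual}
  For all $x\in[0,h]$ and $t\in\mb{N}$,
  \begin{equation}\label{eq:dual}
    P_F(R_t^x>k)=P_F(N\le t,S_N>k)+P_F(N>t,x+S_t>k).
  \end{equation}
  Let $u(x)=\sum_{t\ge1}P_F(N>t,x+S_t>k)$. Put $v=u$ if
  $\theta(F)\le c$, and $v=D-u$ otherwise. Then $0\le v\le D$,
  $u(0)=0$, $u(h)=D$ and
  \begin{equation}\label{eq:poisson}
    E_F\{e(R_1^x)+v(R_1^x)\}=\alpha+v(x),
  \end{equation}
  where $e(r)$ is the indicator that $1\{r>k\}\ne1\{\theta(F)>c\}$.
\end{lem}
\emph{Proof.} For $0\le y<h$, we have $R_t^x>y$ if and only if
$R_{t-1}^x>y-\xi_t$. This is certain if $y-\xi_t<0$ and impossible if
$y-\xi_t\ge h$. Otherwise the step can be repeated. Starting from
$y=k$, we are applying the test of Section \ref{sec:wald} to
$\xi_t,\xi_{t-1},\dots,\xi_1$. If the test has not stopped after $t$
steps, then $R_t^x>k$ is equivalent to $x+\xi_1+\dots+\xi_t>k$.
Reversing the order of the increments preserves their law, which
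proves \eqref{eq:dual}.

On $\{N>t\}$ we have $k-h<S_t\le k$. Hence $u$ increases from $u(0)=0$
to $u(h)=\sum_{t\ge1}P_F(N>t)=D$. Write $p_t(x)=P_F(R_t^x>k)$. By
\eqref{eq:dual}, $u(x)=\sum_{t\ge1}\{p_t(x)-p_t(0)\}$, with
non-negative terms, and $p_t(0)\to P_F(S_N>k)$. By the Markov
property,
\begin{align*}
  E_F[1\{R_1^x>k\}+u(R_1^x)]
  &=p_1(x)+\lim_{n\to\infty}\sum_{t=1}^n\{p_{t+1}(x)-p_t(0)\}\\
  &=u(x)+P_F(S_N>k).
\end{align*}
This is \eqref{eq:poisson} when $\theta(F)\le c$. In the other case,
subtract both sides from $1+D$. \hfill$\square$

\paragraph{Performance of $Z^*$.}
By \eqref{eq:level}, $e_t(Z^*)=e(R_t(c))$. Letting $t\to\infty$ in
\eqref{eq:dual} gives $\mbf{B}^{F,c}(Z^*)=\alpha$. For any past
$x\in\mc{X}^n$, optional stopping and \eqref{eq:poisson} give
\begin{equation*}
  E_F\Bigl\{\sum_{t=n+1}^\tau(e_t-\alpha)\Bigm|x\Bigr\}
  =v(R_n(c))-E_F\{v(R_\tau(c))\mid x\}\le D.
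\end{equation*}
Thus $\mbf{C}^{F,c}(Z^*)\le D$. Every chart lies between $R^0_t$ and
$R^h_t$, and \eqref{eq:dual} gives
\begin{equation}\label{eq:couple}
  P_F(R_t^0\le k<R_t^h)=P_F(N>t).
\end{equation}
Summing over $t$ shows that $\widetilde{\mbf{C}}^{F,c}(Z^*)\le D$.

\paragraph{Lower bound.}
Let $G=F^c$, and let $Z$ satisfy the constraints in \eqref{eq:opt} at
$(F,c)$ and $(G,c)$. Let $C$ stand for either $\mbf{C}^{F,c}(Z)$ or
$\widetilde{\mbf{C}}^{F,c}(Z)$, and suppose that $C<\infty$. We show
that $C\ge D$. We treat the case $\theta(F)>c$. The other case follows
on replacing $\xi_t$, $R_t$ and $k$ by $-\xi_t$, $h-R_t$ and $h-k$,
and exchanging strict and weak inequalities at the threshold. Thus
$e_t=1\{Z_t\le c\}$, the error indicator under $G$ is $1-e_t$, and
$dF/dG=e^{\gamma\psi(\cdot,c)}$ for some $\gamma>0$.

For each horizon $T$ we construct bounded functions $V_t$ of
$X_1,\dots,X_t$, with $V_T=0$, such that
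\begin{equation}\label{eq:V}
  V_{t-1}\ge E_F(e_t-\alpha+V_t\mid\mc{F}_{t-1}),\qquad
  \sup V_t-\inf V_t\le C,\qquad \limsup_{T\to\infty}V_0/T\le0.
\end{equation}
For the criterion $\mbf{C}$, define
$V_{t-1}=\max\{0,E_F(e_t-\alpha+V_t\mid\mc{F}_{t-1})\}$. Then $V_t$ is
the conditional expectation of $\sum_{s=t+1}^\tau(e_s-\alpha)$, where
$\tau$ is the first $s\ge t$ with $V_s=0$. Hence $0\le V_t\le C$. For
the criterion $\widetilde{\mbf{C}}$, take
$V_t=E_F\{\sum_{s=t+1}^T(e_s-\alpha)\mid\mc{F}_t\}$. The last part of
\eqref{eq:V} is then the constraint $\mbf{B}^{F,c}(Z)\le\alpha$.

From now on $E$ refers to independent observations with distribution
$G$. The chart is a Feller chain on $[0,h]$, so it has a stationary
distribution. Let $\bar R_t$ be the chart started from this
distribution, independently of the observations. Put
\begin{equation*}
  W_t=e^{\gamma\bar R_t},\qquad Y_t=W_{t-1}e^{\gamma\xi_t},\qquad
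  A_t^+=(1-Y_t)^+,\qquad A_t^-=(Y_t-e^{\gamma h})^+.
\end{equation*}
Then $Y_t=W_t-A_t^++A_t^-$. Since $E(e^{\gamma\xi_t})=1$, stationarity
gives $E(Y_t)=E(W_t)=:w$. Consequently
\begin{equation*}
  E(A_t^+)=E(A_t^-)=:a.
\end{equation*}
We have $a>0$, as otherwise the random walk $\bar R_0+S_t$ would stay
in $[0,h]$ for ever.

Multiply the first inequality in \eqref{eq:V} by $W_{t-1}$, and change
the distribution of $X_t$ from $F$ to $G$. This gives
\begin{align}
  E(W_{t-1}V_{t-1})&\ge E\{Y_t(e_t-\alpha+V_t)\}\nonumber\\
  &=E(Y_te_t)-\alpha w+E(W_tV_t)-E\{(A_t^+-A_t^-)V_t\}.\label{eq:step}
\end{align}
The last expectation is at most $a\sup V_t-a\inf V_t\le aC$. Summing
over $t$, we obtain
\begin{equation}\label{eq:sum}
  \frac1T\sum_{t=1}^TE(Y_te_t)\le\alpha w+aC+\frac{wV_0}{T}.
\end{equation}

Now let $\bar e_t=1\{\bar R_t\le k\}=1\{Y_t\le e^{\gamma k}\}$. By
\eqref{eq:poisson}, equality holds in \eqref{eq:step} when $e_t$ and
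$V_t$ are replaced by $\bar e_t$ and $v(\bar R_t)$. If $A_t^+>0$ then
$v(\bar R_t)=v(0)=D$. If $A_t^->0$ then $v(\bar R_t)=v(h)=0$. Using
stationarity, and then \eqref{eq:dual} under $G$ with $t\to\infty$, we
find
\begin{equation}\label{eq:equal}
  E(Y_t\bar e_t)=\alpha w+aD,\qquad E(1-\bar e_t)=\alpha(G,c).
\end{equation}
Moreover $(Y_t-e^{\gamma k})(e_t-\bar e_t)=|Y_t-e^{\gamma
  k}|\,1\{e_t\ne\bar e_t\}$. Combining this with \eqref{eq:sum} and
\eqref{eq:equal} yields
\begin{equation}\label{eq:key}
  \limsup_{T\to\infty}\frac1T\sum_{t=1}^T
  E\bigl(|Y_t-e^{\gamma k}|\,1\{e_t\ne\bar e_t\}\bigr)
  \le a(C-D)+e^{\gamma k}\{\mbf{B}^{G,c}(Z)-\alpha(G,c)\}.
\end{equation}
The left side is non-negative and the last term is non-positive. Hence
$C\ge D$.

The pair $(F,c)$ was arbitrary, and the single process $Z^*$ satisfies
the constraint and attains this bound at every regular pair. This
proves (i) for both criteria.

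\paragraph{Uniqueness.}
If $Z$ is a solution and $(F,c)\in\mc{R}$, then $C=D$ and the left
side of \eqref{eq:key} is zero. Suppose that $\xi_t$ has no atoms. The
law of $Y_t$ does not depend on $t$ and has no atom at $e^{\gamma k}$.
For $\beta>0$,
\begin{equation*}
  P_G(e_t\ne\bar e_t)\le P_G(|Y_1-e^{\gamma k}|\le\beta)
  +\beta^{-1}E\bigl(|Y_t-e^{\gamma k}|\,1\{e_t\ne\bar e_t\}\bigr).
\end{equation*}
Averaging over $t\le T$, and letting $T\to\infty$ and then
$\beta\to0$, gives $T^{-1}\sum_{t\le T}P_G(e_t\ne\bar e_t)\to0$. By
\eqref{eq:couple} under $G$, we may replace $\bar e_t$ by
$1\{Z_t^*\le c\}$. This is (ii) for $(G,c)$. Every pair in $\mc{R}$ is
the conjugate of a pair in $\mc{R}$, so (ii) and (iii) follow.

\section*{Appendix 2}
\section*{Proof of Theorem \ref{thm:minimax}}
Let $\xi$ have distribution $N(\delta,1)$ in (N), and let $\xi=\pm1$
with probabilities $1/2\pm\delta$ in (M). Under every $F\in\mc{C}$,
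the scores $\psi(X_1,c_-(F))$ and $\psi(X_1,c_+(F))$ are distributed
as $\xi$ and $-\xi$. The law of $\xi$ has density $e^{\gamma z}$ with
respect to the law of $-\xi$, and $I=\gamma E(\xi)$. We write
$b=\gamma h/2$, and $\alpha=\alpha_h$, $D=D_h$ when $h$ is clear. The
constant $K$ depends only on the model and $\delta$, and may change
from line to line.

We use the standard bounds
\begin{equation}\label{eq:wald}
  K^{-1}e^{-b}\le\alpha_h\le e^{-b},\qquad D_h\le b/I+K.
\end{equation}
To verify them, take the walk with increments $\xi$. Given
$S_N>h/2$, the mean overshoot is at most $E(\xi\mid\xi>0)$. This is
clear in (M), and in (N) it follows from the increasing hazard rate of
the normal distribution. Symmetry and a change of measure give
$\alpha=E(e^{-\gamma S_N};S_N>h/2)$. Hence
$\alpha\le(1-\alpha)e^{-b}$, and Jensen's inequality gives the lower
bound. Wald's equation gives the bound on $D_h$.

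\paragraph{Upper bound.}
Let $\mu_-$ and $\mu_+$ be the measures
$\sum_{t\ge1}P(N>t,S_t\in dz)$ for the walks with increments $\xi$ and
$-\xi$ respectively. Both have mass $D$, and
$\mu_-(dz)=e^{\gamma z}\mu_+(dz)$. It follows that
$\mu_+(z>s)\le\mu_-(z>s)$ for all $s$. For $s\ge0$ this is immediate,
and for $s<0$ it follows by taking complements.

For $F\in\mc{C}$ put $x=R_t(c_+(F))-h/2$ and $y=R_t(c_-(F))-h/2$, so
that $x\le y$. Define
\begin{equation*}
  \Phi_t(F)=\mu_+(z>-x)+\mu_-(z\le-y).
\end{equation*}
This is the sum of the functions $v$ of Lemma \ref{lem:dual} at the
two ends of the tolerance interval. It has three properties.
\begin{enumerate}
\item[(a)] $0\le\Phi_t(F)\le\mu_-(z>-x)+\mu_-(z\le-x)=D$.
\item[(b)] $\Phi_t(F)=D$ if $x=y=h/2$ or $x=y=-h/2$.
\item[(c)] $\Phi_t(F)\le D(e^{\gamma x}+e^{-\gamma y})$, by the
  relation between $\mu_-$ and $\mu_+$.
\end{enumerate}
The indicator of a miss is the sum of the error indicators at
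$c_+(F_t)$ and $c_-(F_t)$. Apply \eqref{eq:poisson} at these two
levels, conditionally on the past and $F_t$, and sum over $t$. For any
mechanism, the expected number $M$ of misses of $Z^*$ is then
\begin{equation}\label{eq:identity}
  M=2\alpha T+E\Phi_0(F_1)-E\Phi_T(F_T)
  +\sum_{t=1}^{T-1}E\{\Phi_t(F_{t+1})-\Phi_t(F_t)\}.
\end{equation}
Part (i) follows from (a).

\paragraph{A mechanism for which $Z^*$ is Bayes.}
There are distributions $G_j\in\mc{C}$ and increasing levels $c_j$
($j\in\mb{Z}$), with $c_j\to\pm\infty$ as $j\to\pm\infty$, such that
\begin{equation}\label{eq:ladder}
  c_j=c_+(G_j)=c_-(G_{j+1}),\qquad
  G_{j+1}(dx)=e^{\gamma\psi(x,c_j)}G_j(dx).
\end{equation}
In (N) take $G_j=N(2\delta j,1)$. In (M) choose any $G_0\in\mc{C}$ and
use \eqref{eq:ladder} recursively in both directions. This is
consistent because $(1/2+\delta)e^{-\gamma}=1/2-\delta$. For $j\ge0$
we have $1-G_0(c_j)=(1/2-\delta)e^{-\gamma j}$, so $c_j\to\infty$. The
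other limit is similar. The tolerance intervals $(c_{j-1},c_j]$ of the
$G_j$ are disjoint.

Start the charts from $R_0(c)=h1\{c<c_0\}$, and put
\begin{equation*}
  r_t(j)=\gamma\{R_t(c_j)-h/2\},\qquad
  \tilde r_t(j)=r_{t-1}(j)+\gamma\psi(X_t,c_j).
\end{equation*}
Both sequences are non-increasing in $j$, and $r_t$ is $\tilde r_t$
truncated to $[-b,b]$. Also $r_t(j)=-b$ for all large $j$, and
$r_t(j)=b$ for all large $-j$. So there is a unique $J=J_t$ with
$r_t(J-1)>0\ge r_t(J)$. By \eqref{eq:level}, $Z_t^*\in(c_{J-1},c_J]$.
Define weights by
\begin{equation*}
  w_t(J)=\tilde w_t(J)=1,\qquad
  \frac{w_t(j+1)}{w_t(j)}=e^{r_t(j)},\qquad
  \frac{\tilde w_t(j+1)}{\tilde w_t(j)}=e^{\tilde r_t(j)}.
\end{equation*}
Both sequences have their maximum at $J$, and both have finite sums,
denoted by $|w_t|$ and $|\tilde w_t|$. Truncation slows the decay on
each side of $J$, so $w_t\ge\tilde w_t$.

Suppose that $w_t(j)>\tilde w_t(j)$ and $j>J$. Let $i$ be the first
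index with $\tilde r_t(i)<-b$. Then $J\le i<j$, and $r_t$ equals $-b$
from $i$ onwards. Hence $r_t(j-1)=r_t(j)=-b$ and
$w_t(j)\le e^{-b(j-i)}$. The case $j<J$ is symmetric, with
$r_t(j-1)=r_t(j)=b$. Using (b), and summing two geometric series, we
conclude that
\begin{equation}\label{eq:added}
  \Phi_t(G_j)=D\ \text{ if }w_t(j)>\tilde w_t(j),\qquad
  |w_t|-|\tilde w_t|\le q:=\frac{2}{e^b-1}.
\end{equation}

The mechanism sets $F_t=G_{j_t}$. The index $j_1$ is drawn with
probabilities proportional to $w_0$. After $X_t$ is observed, with
probability
\begin{equation*}
  s_t=1-|\tilde w_t|/|w_t|\le q
\end{equation*}
a new index $j_{t+1}$ is drawn with probabilities proportional to
$w_t-\tilde w_t$. Otherwise $j_{t+1}=j_t$. The probability $s_t$
depends only on the observations. The expected number of changes is at
most $m_h=\sum_{t<T}E(s_t)$.

We claim that, given $\mc{F}_t$, the laws of $j_t$ and $j_{t+1}$ are
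$\tilde w_t/|\tilde w_t|$ and $w_t/|w_t|$. By induction, the first
statement follows from the second at time $t-1$, Bayes' formula and
\eqref{eq:ladder}. The second then follows from
\begin{equation*}
  (1-s_t)\frac{\tilde w_t}{|\tilde w_t|}+\frac{w_t-\tilde w_t}{|w_t|}
  =\frac{w_t}{|w_t|}.
\end{equation*}
Since the tolerance intervals are disjoint, every tracking process
misses at time $t$ with conditional probability at least
$\pi_t=1-1/|\tilde w_t|$. The process $Z^*$ attains this bound. Thus
its expected number of misses, $M_h=\sum_{t\le T}E(\pi_t)$, is the
smallest possible under this mechanism. In particular,
\begin{equation}\label{eq:bayes}
  M_h\le\mbf{M}(T,m)\le\Gamma\qquad\text{whenever }m_h\le m.
\end{equation}

\paragraph{The mechanism is nearly least favourable.}
By \eqref{eq:added},
\begin{equation*}
  E\{\Phi_t(F_{t+1})-\Phi_t(F_t)\mid\mc{F}_t\}
  =s_t\bigl[D-E\{\Phi_t(F_t)\mid\mc{F}_t\}\bigr].
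\end{equation*}
By (c) and \eqref{eq:added},
\begin{equation*}
  \Phi_t(G_J)\le D\{w_t(J+1)+w_t(J-1)\}\le D(|\tilde w_t|-1+q).
\end{equation*}
Using (a) for the indices $j\ne J$, we get
\begin{equation*}
  E\{\Phi_t(F_t)\mid\mc{F}_t\}\le D\pi_t+\Phi_t(G_J)/|\tilde w_t|
  \le D(2\pi_t+q).
\end{equation*}
Substitute these relations and $s_t\le q$ into \eqref{eq:identity}.
For every admissible $h$ this gives
\begin{equation}\label{eq:lower}
  M_h\ge2\alpha T+(m_h-1)D-qD(2M_h+qT).
\end{equation}

\paragraph{Proof of \eqref{eq:adaptive}.}
It remains to choose $h$. Taking an admissible boundary with
$b\in[L,L+1]$ in \eqref{eq:wald} shows that, for $L\ge1$,
\begin{equation}\label{eq:Gamma}
  \Gamma\le(m+1)L/I+Km,\qquad\text{and hence}\qquad\Gamma\le KmL.
\end{equation}
By \eqref{eq:wald}, we can fix an admissible $h_0$, with $b\ge1$, such
that $2qD\le1$ and $q^2D\le\alpha$ for all admissible $h\ge h_0$. For
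these $h$, \eqref{eq:lower} implies $\alpha T\le2M_h+D$. If also
$m_h\le m$, then \eqref{eq:wald}, \eqref{eq:bayes}, \eqref{eq:Gamma}
and $1/T\le\varepsilon$ give
\begin{equation}\label{eq:b}
  e^{-b}\le K\varepsilon(L+b).
\end{equation}
For $h=h_0$ this is false when $\varepsilon$ is small enough. We
choose $\varepsilon_0$ accordingly, so that $m_{h_0}>m$.

The mechanism is defined for every $h>0$, and $m_h$ is continuous in
$h$. To see this, fix the observations. The weights are normalised to
have maximum one and have geometric tails, locally uniformly in $h$.
So the weights are continuous in $h$ as summable sequences, and $s_t$
is continuous. The conditional law
$\sum_jw_{t-1}(j)G_j/|w_{t-1}|$ of $X_t$ is therefore continuous in
total variation, and by induction so is the joint law of the
observations. Since $0\le s_t\le1$, continuity of $m_h$ follows.

As $m_h\le qT\to0$ when $h\to\infty$, there is a largest $h>h_0$ with
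$m_h=m$. Increasing it slightly gives an admissible $h$ with
$m-1/2\le m_h\le m$. For this $h$ we have $q\ge\varepsilon/2$. Hence
$b\le KL$ and $D\le KL$, and \eqref{eq:b} gives $q\le K\varepsilon L$.
Also $M_h\le KmL$. By \eqref{eq:bayes} and \eqref{eq:lower},
\begin{equation*}
  \mbf{M}(T,m)\ge M_h\ge2\alpha T+(m+1)D-\tfrac52D-2qDM_h-q^2DT
  \ge\Gamma-K(L+m\varepsilon L^3).
\end{equation*}

\paragraph{Proof of \eqref{eq:fixed}.}
Take $m$ consecutive blocks of length $n=\lfloor T/m\rfloor$. In block
$j$ the distribution is $G_{j-1}$ before position $\nu_j$ and $G_j$
from that position on. The $\nu_j$ are independent and uniform on
$\{1,\dots,n\}$, and there is no change after the last block. This is
a mixture of deterministic sequences with at most $m$ changes, under
which the blocks are independent.

Consider one block. Let $\ell_1,\ell_2,\dots$ be the likelihood ratios
$dG_j/dG_{j-1}$ of its observations, and put
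$H_t=\sum_{\nu=1}^t\prod_{i=\nu}^t\ell_i$. Write $P_\nu$ for a change
at position $\nu$, and $E_\infty$ for no change. The two tolerance
intervals are disjoint. So any process misses at position $t<n$ with
probability at least
\begin{equation}\label{eq:block}
  \frac1nE_\infty\min(n-t,H_t)\ge\frac1nE_\infty(H_t;H_t\le n-t)
  =\frac1n\sum_{\nu=1}^tP_\nu(H_t\le n-t).
\end{equation}
Let $\sigma$ and $\sigma'$ be independent random walks from $0$ with
increments distributed as $\gamma\xi$, and put
\begin{equation*}
  Q_s=\sum_{i=1}^\infty e^{-\sigma_i'}+\sum_{i=0}^{s-1}e^{-\sigma_i}.
\end{equation*}
Factor out $\prod_{i=\nu}^t\ell_i$ from $H_t$. This shows that, under
$P_\nu$, the variable $H_t$ is stochastically at most
$e^{\sigma_s}Q_s$, where $s=t-\nu+1$. Since
$\rho=E(e^{-\gamma\xi/2})<1$, we have $E(Q_\infty^{1/2})<\infty$, and
so $E(\log Q_\infty)<\infty$.

For $1\le y\le n$ let $\tau_y=\inf\{s\ge1:e^{\sigma_s}Q_s>y\}$. As
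$Q_s\ge1$, we have
$P(\tau_y>s)\le P(\sigma_s\le\log n)\le\min(1,n^{1/2}\rho^s)$. Given
$\sigma'$, the variable $\tau_y$ is a stopping time for $\sigma$, and
Wald's equation gives
\begin{equation*}
  I\,E(\tau_y)=E(\sigma_{\tau_y})\ge\log y-E(\log Q_\infty).
\end{equation*}
The last sum in \eqref{eq:block} is therefore at least
\begin{equation*}
  \sum_{s=1}^tP(\tau_{n-t}>s)\ge\frac{\log(n-t)}{I}-K
  -\sum_{s>t}\min(1,n^{1/2}\rho^s).
\end{equation*}
The final terms add up, over $t<n$, to $O(\log^2n)$. Also
$\sum_{t<n}\log(n-t)=n\log n-O(n)$. The expected number of misses in a
block is thus at least $I^{-1}\log n-K$. Hence
$\mbf{M}_0(T,m)\ge m(L/I-K)$, and \eqref{eq:fixed} follows from
\eqref{eq:Gamma}.

\end{document}
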